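\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{obs}{Observation}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\let\epsilon\varepsilon

\title{Approximation Schemes for Bribery of Shapley-Shubik Power\\ in Delegative Simple Games on Complete Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Angelo, Delfaraz and Gilbert asked how well one can maximize the Shapley-Shubik index of a voter in liquid democracy by changing $k$ delegations. On complete social networks with $n$ voters they obtained the approximation factor $1/n!$. We obtain the factor $1-\epsilon$ on these networks when the weights are given in unary, without relaxing the budget or the quota. The running time is quasi-polynomial for every delegation forest, quota and budget. It is polynomial when a random coalition wins the initial election with at least constant probability, for instance when the voters with short delegation chains exceed the quota by a constant fraction of the total weight. On this class there is no fully polynomial scheme unless $\mathtt{P}=\mathtt{NP}$. Both schemes rest on a dichotomy: for a large enough budget, either the optimum is large enough for dynamic programming, or it suffices to maximize the voter's weight in viscous democracy with a suitable damping factor.
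\end{abstract}

\section{Introduction}
In a weighted voting game, the power of a voter is determined by the weights and the quota. In Liquid Democracy (LD), weight reaches a voter along chains of delegations, and each member of a chain can withhold what passes through her. The \emph{Delegative Simple Games} (DSG) of Zhang and Grossi~\cite{ZG} model this: a voter counts for a coalition only if her whole chain belongs to it.

Since delegations can be changed, power in a DSG can be bought. D'Angelo, Delfaraz and Gilbert~\cite{DDG} introduced the problem \textbf{SMaxP} of changing at most $k$ delegations to maximize the Shapley-Shubik index of a given voter. They showed that, with binary weights, no approximation factor is achievable on general social networks unless $\mathtt{P}=\mathtt{NP}$. On complete networks, where anyone may delegate to anyone, their greedy algorithm has factor $1/n!$. Improving such guarantees is the first question that they leave open.

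\begin{exmp}\label{ex}
Consider a voter $v$ and $k$ separate delegation chains. Read from its guru, each chain has $\ell$ voters of weight $1$ followed by a tip of weight $k\ell+1$. Voter $v$ also has weight $k\ell+1$, and the quota is $(k+1)(k\ell+1)$. A coalition wins exactly when $v$ and all tips count for it.

If the $k$ gurus delegate to $v$, as in the greedy algorithm, then $v$ accumulates all the weight, but her index is $1/n$. If the $k$ tips delegate to her, it is $1/(k+1)$. If only $k-1$ tips do, it is $1/(k+\ell+1)$.
\end{exmp}

Example~\ref{ex} shows that accumulated weight is a poor guide, and that almost all of the gain may come from the last bribe. There are two further difficulties. The index can be sensitive to one unit of weight, so weights cannot simply be rounded. The optimum can also be of order $1/n$, so a constant additive error is not enough.

\paragraph{Our contribution.}
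Let $W$ be the total weight. Let $\Theta$ be the probability that a coalition wins the initial election, when one draws its size uniformly and then its members uniformly. We prove the following for \textbf{SMaxP} on complete networks.
\begin{itemize}
\item For fixed $\epsilon,\theta>0$, a $(1-\epsilon)$-approximation can be found in time polynomial in $W$ whenever $\Theta\ge\theta$. The same algorithm has additive error at most $\epsilon$ on every instance. For $k\ge2$, a randomized version runs in polynomial time with binary weights (Theorem~\ref{th:ptas}).
\item On every instance, a $(1-\epsilon)$-approximation can be found in time $2^{\mathrm{poly}(\log W,1/\epsilon)}$ (Theorem~\ref{th:qptas}).
\item With unary weights and $\Theta\ge1/3$, the problem is NP-hard and has no fully polynomial scheme unless $\mathtt{P}=\mathtt{NP}$ (Theorem~\ref{th:hard}).
\end{itemize}
The condition on $\Theta$ allows long chains and dominant voters (Observation~\ref{obs:theta}). The step from additive to relative error is Theorem~\ref{th:dich}. It shows that, when the budget is large but buys little power, a nearly optimal bribery is found by maximizing a damped weight. We do not obtain polynomial time for relative error when $\Theta$ tends to $0$.

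\section{Related Work}
DSGs~\cite{ZG} are weighted voting games restricted by a conjunctive permission structure in the sense of Gilles, Owen and van den Brink~\cite{GOB}. The closest work is~\cite{DDG}, whose factor $1/n!$ is the only published guarantee for our problem that we know of. Colley, Delemazure and Gilbert~\cite{CDG} study a power measure in which the delegations themselves are random. For weighted voting games, the exact complexity of changing a power index has been studied for splitting and merging~\cite{ABEP} and for adding players~\cite{KR}.

In the viscous democracy of Boldi et al.~\cite{BBCV}, a vote is multiplied by a damping factor at each delegation. Grossi et al.~\cite{G+} recently characterized a measure that agrees with this one on forests, and proposed it as a tractable alternative to power indices. Lemma~\ref{lem:narrow} links it quantitatively to the Shapley-Shubik index. The lemma is in the spirit of Neyman's theorem~\cite{Ney} that small weights yield nearly proportional Shapley values, and its proof adapts Lorden's overshoot bound~\cite{Lor}.

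Our dynamic programs borrow from stochastic optimization. General schemes for threshold probabilities of independent sums relax the threshold~\cite{LD,LY}. De~\cite{De} avoids this for several classes of distributions, in part by treating a few dominant variables separately, as in Servedio's critical index~\cite{Ser}. We use that idea, the approximation of an objective by exponential sums due to Li and Deshpande~\cite{LD}, and the rounding of distribution functions used in approximate counting~\cite{SVV}. Here the summands are dependent, and the briber chooses their dependence. Rounded dynamic programming has also been used for objectives based on the expected connected weight of a tree~\cite{WKSZ}.

\section{Preliminaries}
\subsection{Delegative simple games}
An election has a set $V$ of $n$ voters, positive integer weights $w_j$ of sum $W\ge n$, an integer quota $q\in(W/2,W]$, and an acyclic delegation function $d$. Voter $j$ is a \emph{guru} if $d(j)=j$. Otherwise $d(j)$ is her \emph{parent}. This defines a forest rooted at the gurus. The \emph{chain} of $j$ consists of $j$ and her ancestors, and her \emph{depth} $h_j\ge1$ is its cardinality.

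A voter is \emph{active} in a coalition $C$ if her chain is contained in $C$. The coalition \emph{wins} if its active voters weigh at least $q$. Voter $v\notin C$ is a \emph{swing} for $C$ if $C$ loses and $C\cup\{v\}$ wins. Let $\Pr_t$ denote probability when each voter belongs to $C$ independently with probability $t$. By Owen's formula~\cite{Owen}, the delegative Shapley-Shubik index of $v$ and the parameter $\Theta$ are
\[
DS_v=\int_0^1\Pr\nolimits_t(v\text{ is a swing for }C\setminus\{v\})\,dt,
\qquad
\Theta=\int_0^1\Pr\nolimits_t(C\text{ wins})\,dt .
\]
The index $DS_v$ can be computed exactly in time polynomial in $W$~\cite{DDG}.

\begin{obs}\label{obs:theta}
If the voters of depth at most $h$ weigh at least $q+cW$, where $c>0$, then $\Theta\ge c/(4h)$.
\end{obs}
\begin{proof}
For $t\ge1-c/(2h)$, the expected inactive weight among these voters is at most $cW/2$. By Markov's inequality, $C$ wins with probability at least $1/2$.
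\end{proof}

\subsection{A departure process}
We put $t=e^{-s}$ and read $s$ as time. All voters are present at time $0$, and each leaves at an independent exponential time of mean $1$. For a forest with positive real weights, let $X(s)$ be the weight of the voters active at time $s$. Let $A_j(s)$ be the part of this weight in the subtree of $j$. We write
\[
\mu(s)=\E X(s)=\sum_xw_xe^{-sh_x},\qquad \rho(s)=-\mu'(s),
\]
\[
a_j(s)=\E[A_j(s)\mid j\text{ active}]=\sum_{x\text{ in the subtree of }j}w_xe^{-s(h_x-h_j)} .
\]
Cutting arcs or deleting subtrees can only decrease $a_j$. When $j$ leaves, $X$ drops by $A_j$. Hence $X$ has downward drift
\[
R(s)=\sum_jA_j(s)=\sum_{x\text{ active}}w_xh_x ,
\]
that is, $X(s)+\int_0^sR$ is a martingale. The processes $X$, $A_j$ and $R$ are nonincreasing, and $\E R(s)=\rho(s)$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Properties of the Active Weight}\label{sec:prop}
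We collect four tools. Proofs missing from the main text are in the Appendix. The first tool is a classical inequality of reliability theory.

\begin{fact}[\cite{BEM}; Theorem 2.38 in~\cite{Gri}]\label{fact:time}
Let $p(s)$ be the probability that the set of voters present at time $s$ belongs to a given family closed under supersets. Then $p(\kappa s)\le p(s)^\kappa$ for all $\kappa\ge1$.
\end{fact}

The second tool bounds how fast expectations change.

\begin{lemma}\label{lem:convex}
Let $f(s)=\sum_xc_xe^{-sh_x}$ be a nonzero finite sum with $c_x,h_x\ge0$, and let $s_0>0$. If $f(s_0/2)\le e^Lf(s_0)$, then $0\le-f'(s)/f(s)\le4L/s_0$ for all $s\ge3s_0/4$.
\end{lemma}
\begin{proof}
The function $f$ is log-convex, so $-f'/f$ is nonnegative and nonincreasing. Its integral over $[s_0/2,3s_0/4]$ is at most $L$.
\end{proof}

The third tool controls fluctuations through the numbers $a_j$, which may be far smaller than the weights of the subtrees.

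\begin{lemma}\label{lem:mom}
In every forest and for every $s>0$:
\begin{enumerate}
\item[(a)] $\Var X(s)\le s\rho(s)\max_ja_j(s)$.
\item[(b)] $\E\sum_jA_j(s)^2\le\sum_j(1+sh_j)e^{-sh_j}a_j(s)^2$.
\item[(c)] Let $0<\eta<1$ and $x\ge0$, and suppose that $a_j((1-\eta)s)\le\chi$ for all $j$. Each of the events $X(s)\ge\mu((1-\eta)s)+x$ and $X(s)\le\mu((1+\eta)s)-x$ has probability at most $e^{-\eta x/\chi}$.
\end{enumerate}
\end{lemma}

The last tool says that the time needed to cross an interval is about its length divided by the drift.

\begin{lemma}\label{lem:occ}
Condition on the set of voters present at time $s_1$, and put $M=\sum_jA_j(s_1)^2$. Fix $r>0$ and $s_2>s_1$. Let $\sigma$ be the first time in $[s_1,s_2]$ at which $R<r$, or $s_2$ if there is none. For $y'=y+\Delta$ with $\Delta\ge0$, let $U$ be the expected time in $[s_1,\sigma)$ during which $y\le X<y'$. Then
\[
\Delta\Pr\big(X(s_1)\ge y',\ X(\sigma)<y\big)-\frac{6M}r-\frac{\Delta\,(R(s_1)-r)_+}r\ \le\ rU\ \le\ \Delta+\frac{6M}r .
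\]
\end{lemma}

\section{Bribery on Complete Networks}
\begin{center}
\fbox{\parbox{14cm}{
\emph{Problem}: \textbf{SMaxP} on a complete network\\
\emph{Input}: An election with delegation function $d$, a voter $v$, and a budget $k$.\\
\emph{Feasible solution}: An acyclic delegation function $d'$ that differs from $d$ on at most $k$ voters.\\
\emph{Measure}: The index $DS_v$ under $d'$, to be maximized. The optimum is denoted by $\OPT$.}}
\end{center}

\subsection{Normal solutions and hardness}\label{sec:normal}
Let $u_0=v,u_1,u_2,\dots$ be the chain of $v$ under $d$. In the \emph{normal solution} $(i,S)$, where $S\subseteq V\setminus\{u_0,\dots,u_i\}$, voter $u_i$ is a guru, all voters of $S$ delegate to $v$, and nothing else changes. We charge it $|S|$, plus one if $u_i$ was not a guru, and call it feasible if this charge is at most $k$. The next lemma extends the monotonicity argument for direct delegations in~\cite{DDG}.

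\begin{lemma}\label{lem:normal}
Some feasible normal solution is optimal.
\end{lemma}
\begin{proof}
Let $d'$ be feasible and let $J$ be the set of voters that it changes. Let $u_i$ be the first voter of the chain who belongs to $J$, or the guru of the chain if there is none. Put $S=J\setminus\{u_i\}$. Then $(i,S)$ is feasible. Suppose that $v$ is a swing for $C$ under $d'$. Then $v$ is active in $C\cup\{v\}$, so if $i\ge1$, voter $u_i$ is active in $C$ under $d'$.

From any voter $x$, follow $d$ until the first voter $y$ who is in $S\cup\{u_i\}$ or is a guru of $d$. This path is common to both solutions. If $x$ is active in $C\cup\{v\}$ under $d'$, then the path is present. Under $(i,S)$, voter $y$ is a guru or delegates to the active voter $v$, so $x$ is active there too. If $x$ is active in $C$ under $(i,S)$, then $y\notin S\cup\{v\}$. Thus $y$ is an unchanged guru, or $y=u_i$ with $i\ge1$, and $x$ is active in $C$ under $d'$. It follows that $v$ is also a swing for $C$ under $(i,S)$.
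\end{proof}

Let $G_i$ be the forest obtained from $d$ by deleting $u_0,\dots,u_i$, so that their remaining children become roots. Let $S_0$ be the set of children of $v$ under $d$. Define $X^+_{i,S}(s)$ and $X^-_{i,S}(s)$ as the active weight under $(i,S)$ when $u_1,\dots,u_i$ are kept present and $v$ is kept present or absent, respectively. Up to constants independent of $S$:
\begin{itemize}
\item $X^+_{i,S}$ is the active weight of $G_i$ after the voters of $S$ are made roots;
\item $X^-_{i,S}$ is the active weight of $G_i$ after the subtrees of the voters of $S\cup S_0$ are deleted.
\end{itemize}
Voter $v$ can be a swing only if $u_1,\dots,u_i$ are present. Hence the value of $(i,S)$ is
\begin{equation}\label{eq:val}
I^+(i,S)-I^-(i,S),\qquad\text{where}\quad I^\pm(i,S)=\int_0^\infty e^{-(i+1)s}\Pr\big(X^\pm_{i,S}(s)\ge q\big)\,ds .
\end{equation}
For $i=0$ we write $Y_S=X^-_{0,S}$, $Z_S=X^+_{0,S}-Y_S$ and $Y=Y_\emptyset$. The processes $Y_S$ and $Z_S$ are nonincreasing. They depend on disjoint sets of voters, so they are independent, and they satisfy
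\begin{equation}\label{eq:sandwich}
Y_S\le Y\le Y_S+Z_S .
\end{equation}
We denote the value of $(0,S)$ by $F(S)$, and the probability of winning without $v$ by $T$:
\[
F(S)=\int_0^\infty e^{-s}\Pr\big(q-Z_S(s)\le Y_S(s)<q\big)\,ds,\qquad T=\int_0^\infty e^{-s}\Pr(Y(s)\ge q)\,ds .
\]
If $T>0$, then $Y(0)\ge q$, so $T\ge\int_0^\infty e^{-ns}ds=1/n$. In this case we define $s_0$ by $\Pr(Y(s_0)\ge q)=1/2$. Markov's inequality gives $1/2\le e^{-s_0}W/q$, and Fact~\ref{fact:time} gives $T\le s_0+\int_{s_0}^\infty2^{-s/s_0}ds$. Therefore
\begin{equation}\label{eq:s0}
T/2\le s_0\le\ln4 .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $k\ge2$. Then:
\begin{enumerate}
\item[(a)] $\max_{|S|\le k-1}F(S)\le\OPT\le\max_{|S|\le k+1}F(S)$.
\item[(b)] $\Theta\le T+\OPT$, and $I^-(i,S)\le T+\OPT$ for every normal solution.
\item[(c)] $\OPT\ge1/(8n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first inequality holds by feasibility. For the second, let $i\ge1$ and let $v$ be a swing for $C$ under $(i,S)$. Passing to $(0,S\cup\{u_i\})$ preserves the active voters of $C\cup\{v\}$ and adds none to $C$. So $v$ remains a swing.

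(b) We have $\Theta\le I^+(0,\emptyset)=T+F(\emptyset)$, and $I^-(0,S)\le T$. For $i\ge1$, a coalition that wins without $v$ under $(i,S)$ wins with $v$ under $(0,\{u_i\})$. Thus $I^-(i,S)\le I^+(0,\{u_i\})\le T+F(\{u_i\})$.

(c) If $T=0$, then $\OPT\ge\Theta\ge1/(n+1)$. Otherwise let $\tau$ be the time at which $Y$ falls below $q$. Its density is $\sum_j\Pr(Y_{\{j\}}(s)<q\le Y(s))$. By \eqref{eq:sandwich} and~\eqref{eq:s0}, $\sum_jF(\{j\})\ge\E e^{-\tau}\ge e^{-s_0}/2\ge1/8$.
\end{proof}

Choosing the best normal solution is hard, even when each solution can be evaluated in polynomial time.

\begin{theorem}\label{th:hard}
\textbf{SMaxP} on complete networks is NP-hard, and has no fully polynomial-time approximation scheme unless $\mathtt{P}=\mathtt{NP}$. This holds even if the weights are given in unary and $\Theta\ge1/3$.
\end{theorem}

\subsection{Bribery through viscous weight}\label{sec:visc}
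Let $\mathrm{dist}_S(x)$ be the number of delegations leading from $x$ to $v$ under $(0,S)$. Summing over the voters who reach $v$, including $v$, we get
\[
m_S(s):=\E Z_S(s)=\sum_xw_xe^{-s\,\mathrm{dist}_S(x)} .
\]
This is the viscous weight of $v$ with damping factor $e^{-s}$, and it is nondecreasing in $S$. We use two more properties. First, if the voters of $S$ have disjoint subtrees in $G_0$, then
\begin{equation}\label{eq:anti}
m_S(s)\ge e^{-s}\sum_{j\in S}a_j(s),
\end{equation}
where $a_j$ is taken in $G_0$. Second, if $|S|\le k+1$ and $\ell\le k+1$, then for each $s$,
\begin{equation}\label{eq:drop}
\text{some }S'\subseteq S\text{ with }|S'|\le\ell\text{ has }m_{S'}(s)\ge\frac{\ell}{k+1}\,m_S(s).
\end{equation}
To see this, charge the term of $x$ to the first voter of $S$ on her chain in $G_0$, if there is one, and keep the $\ell$ voters with the largest charges. Their terms and the uncharged terms do not change.

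\paragraph{Algorithm VISC.} For each $t\in(0,1]$ that is a multiple of $1/\lceil4n/\epsilon\rceil$, find a set $S$ of size at most $k-1$ that maximizes $m_S(-\ln t)$, and list the solution $(0,S)$.

Each maximization is a polynomial-time dynamic program on $G_0$. A state consists of a voter $j$, the budget for her subtree, and the distance from her parent to $v$ after the bribery, possibly infinite. One decides whether $j\in S$, and then shares the remaining budget among her children one at a time.

\begin{theorem}\label{th:dich}
There are absolute constants $c\ge1$ and $\epsilon_0\in(0,1)$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $T>0$, and put
\[
\Lambda=\ln(8/T),\qquad K=c\,(\Lambda/\epsilon)^{10}.
\]
If $k\ge K$, then either $\OPT\ge T/K$, or VISC lists a solution of value at least $(1-O(\epsilon))\OPT$.
\end{theorem}

In the proof, $\mu$ and $\rho$ refer to the process $Y$. We set
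\[
\rho_0=\rho(s_0),\qquad Q=s_0\rho_0,\qquad m^*=\max_{|S|\le k+1}m_S(s_0),\qquad\beta=(\epsilon/\Lambda)^8 .
\]
The two cases depend on whether $m^*$, the viscous weight that can be bought, is small compared with $Q$, the rate at which expected weight is lost per unit of $\ln s$. Both lemmas below assume the hypotheses of the theorem, including $k\ge K$.

\begin{lemma}\label{lem:narrow}
If $m^*\le\beta Q$, then every $S$ with $|S|\le k+1$ satisfies
\[
\big|F(S)-e^{-s_0}m_S(s_0)/\rho_0\big|=O(\epsilon)\,m^*/\rho_0 .
\]
\end{lemma}

\begin{lemma}\label{lem:wide}
If $m^*>\beta Q$, then some $S$ with $|S|\le k-1$ has $F(S)\ge T/K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:dich}]
By Lemma~\ref{lem:wide}, we may assume that $m^*\le\beta Q$. Since $e^{-s_0}\ge1/4$, VISC tries some $t$ between $e^{-s_0}$ and $(1+\epsilon/n)e^{-s_0}$. Replacing $e^{-s_0}$ by $t$ multiplies each viscous weight by a factor in $[1,e^\epsilon]$. By~\eqref{eq:drop}, the set $S$ found for this $t$ satisfies
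\[
m_S(s_0)\ge e^{-\epsilon}\,\frac{k-1}{k+1}\,m^*=(1-O(\epsilon))m^* .
\]
Lemmas~\ref{lem:narrow} and~\ref{lem:basic}(a) now show that $F(S)$ and $\OPT$ are both $(1\pm O(\epsilon))e^{-s_0}m^*/\rho_0$.
\end{proof}

\subsection{A polynomial-time scheme}
We next obtain a small additive error. The active weight may stay close to the quota for a long time, so the threshold cannot be smoothed directly. We show that it can be smoothed after a bounded number of voters have been set apart.

Given a forest, a threshold $q'$ and a set $B$ of voters, let $X_B$ be the active weight in $B$. Put
\[
\varphi=\frac{X-X_B}{q'-X_B}\quad\text{if }X_B<q',\qquad\varphi=\infty\quad\text{otherwise}.
\]
Then $\varphi$ is nonnegative and nonincreasing in time, and $X\ge q'$ if and only if $\varphi\ge1$.

\begin{lemma}\label{lem:robust}
Let $1/\delta\ge10$ be an integer. There is a computable $N(\delta)$ such that, for every forest and threshold, some set $B$ of at most $N(\delta)$ voters satisfies
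\[
\int_0^\infty e^{-s}\Pr(|\varphi(s)-1|\le\delta)\,ds=O(\delta).
\]
\end{lemma}
\begin{proof}
Put $h=1/\delta$, and call a voter \emph{shallow} if her depth is at most $h$. The \emph{witness} of a shallow voter is a heaviest shallow voter in her subtree. Choose an integer $b$ such that
\[
(b+1)^h\Pr\big(\mathrm{Bin}(b,\delta^h)<h\big)\le\delta .
\]
Add a virtual parent of the roots, of depth $0$ and always active. Starting from it, at each kept vertex of depth less than $h$, keep the $b$ children with the heaviest witnesses, or all children if there are fewer. Let $B$ be the set of kept voters. There are at most $(b+1)^h$ kept vertices.

Call a state \emph{regular} if, for each active shallow voter outside $B$, at least $h$ active voters are as heavy as she is or heavier. Consider a kept vertex at which some child was discarded. The paths from its $b$ kept children to their witnesses are disjoint, and each is wholly present at time $\ln h$ with probability at least $\delta^h$. With probability at least $1-\delta$, every such vertex has $h$ of these paths present. In that case all states up to time $\ln h$ are regular. Indeed, the lowest kept ancestor of an active shallow voter outside $B$ is active, and it supplies $h$ active witnesses.

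Let $\tau$ be the first time at which $|\varphi-1|\le\delta$. Times after $\ln h$ contribute at most $\delta$ to the integral. So does the event that $\tau\le\ln h$ and the state at $\tau$ is irregular. It remains to show that, from a regular state at $\tau$, the expected time until $\varphi<1-\delta$ is $O(\delta)$.

Put $r=q'-X_B(\tau)>0$. After losing weight $\Delta_1$ outside $B$ and $\Delta_2$ inside $B$, we have
\[
\varphi\le\frac{(1+\delta)r-\Delta_1}{r+\Delta_2},
\]
which is below $1-\delta$ once $\Delta_1+\Delta_2>4\delta r$.

Suppose that some active voter outside $B$ weighs more than $4\delta r$. Then there are $h$ present voters such that the departure of any one of them completes this loss. They are voters of her chain if she is not shallow, and are given by regularity if she is. The expected waiting time is at most $\delta$.

Otherwise the active voters outside $B$ each weigh at most $4\delta r$, and together at least $(1-\delta)r$. The weight of those among them who have left grows with drift at least $(1-5\delta)r\ge r/2$ until it exceeds $4\delta r$. At that moment it is at most $8\delta r$. By optional stopping, this takes expected time at most $16\delta$.
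\end{proof}

\begin{proposition}\label{prop:add}
For each fixed $\delta>0$, one can list in time polynomial in $n$ and $\log W$ feasible solutions, one of which has value at least $\OPT-O(\delta)$.
\end{proposition}
\begin{proof}
We may assume that $1/\delta\ge10$ is an integer. Let $(i,S^*)$ be an optimal feasible normal solution. Apply Lemma~\ref{lem:robust} to the two forests underlying $X^\pm_{i,S^*}$, after subtracting the constant terms from $q$. This gives sets $B^+$ and $B^-$. We try all choices of $i,B^+,B^-$. For the right choice and any $S$, let $\varphi^\pm_S$ be the ratios defined by these sets and thresholds.

By the Weierstrass theorem, there are functions $\psi^\pm$, polynomial in $e^{-x}$ and depending only on $\delta$, such that for all $x\in[0,\infty]$,
\[
\one[x\ge1+\delta]-\delta\le\psi^+(x)\le\one[x\ge1]\le\psi^-(x)\le\one[x\ge1-\delta]+\delta .
\]
Suppose that $|S|=|S^*|$, and that $\E_t\psi^\pm(\varphi^\pm_S)$ is within $\delta$ of $\E_t\psi^\pm(\varphi^\pm_{S^*})$ for all $t\in\{\delta,2\delta,\dots,1\}$. Every function $t\mapsto t^i\Pr_t(\varphi\ge x)$ is monotone with values in $[0,1]$, so its Riemann sum on this grid is within $\delta$ of its integral. Hence
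\[
I^+(i,S)\ge\sum_t\delta\,t^i\,\E_t\psi^+(\varphi^+_S)-\delta
\ge\int_0^1t^i\Pr\nolimits_t(\varphi^+_{S^*}\ge1+\delta)\,dt-4\delta
\ge I^+(i,S^*)-O(\delta),
\]
by Lemma~\ref{lem:robust}. In the same way, $I^-(i,S)\le I^-(i,S^*)+O(\delta)$. It is therefore enough to list such a set $S$.

A \emph{test} consists of a sign, a value of $t$, and functions $g_j:\{0,1\}\to[0,1]$ for the voters of $G_i$. Its value at $S$ is $\E_t\prod_jg_j(\one[j\text{ active}])$ in the process of that sign. Split $\E_t\psi^\pm(\varphi^\pm_S)$ according to the set of active voters in $B^\pm$. Once this set is fixed, either $\varphi=\infty$ or the denominator of $\varphi$ is fixed. In the latter case each power of $e^{-\varphi}$ is a product over voters. Thus the expectations to be matched are linear combinations of tests, where the number of tests and the coefficients are bounded in terms of $\delta$. It suffices to match each test within some $\delta'>0$ that depends only on $\delta$.

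Build $G_i$ from the leaves by at most $2n$ operations. Each unites two groups of sibling subtrees, or adds a parent $j$ above a possibly empty group. Roots count as siblings with an active parent. For each choice of $S$ within a group, record its size and two numbers per test: the expected product over the group when the common parent is active, and when she is inactive.

A union multiplies these numbers. Adding $j$ multiplies them by $g_j(1)$ and $g_j(0)$ and takes convex combinations. The coefficients depend only on the test, on the state of $j$'s parent, and on whether $j\in S\cup S_0$. All numbers lie in $[0,1]$, so errors at most add.

After each operation, keep one choice for each size and each cell of a grid of mesh $\delta'/(4n)$. There are polynomially many cells, and inverse polynomial numerical precision suffices. By induction, some final choice has size $|S^*|$ and matches all tests within $\delta'$. We list the feasible final choices.
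\end{proof}

\begin{theorem}\label{th:ptas}
Fix $\epsilon,\theta\in(0,1)$. There is a deterministic algorithm for \textbf{SMaxP} on complete networks, running in time polynomial in $W$, whose solution has value at least $\OPT-\epsilon$ on every instance, and at least $(1-\epsilon)\OPT$ whenever $\Theta\ge\theta$. For $k\ge2$, a randomized algorithm meets the same guarantees with probability at least $3/4$, in time polynomial in $n$ and $\log W$.
\end{theorem}
\begin{proof}
By rescaling $\epsilon$, it suffices to get errors $O(\epsilon)$ for $\epsilon\le\epsilon_0$. Put $K_0=c(\ln(16/\theta)/\epsilon)^{10}$. If $k<K_0$, list all feasible normal solutions. Otherwise, join the list of VISC with that of Proposition~\ref{prop:add} for $\delta=\epsilon\theta/K_0$. Evaluate all listed solutions and return the best. The additive guarantee is immediate.

Let $k\ge K_0$ and $\Theta\ge\theta$. If $T<\theta/2$, then $\OPT\ge\theta/2$ by Lemma~\ref{lem:basic}(b). If $T\ge\theta/2$, then $K\le K_0$, and by Theorem~\ref{th:dich} either VISC succeeds or $\OPT\ge\theta/(2K_0)$. So, unless VISC succeeds, the additive error $O(\delta)$ is $O(\epsilon)\OPT$.

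Only the final evaluation needs time polynomial in $W$. For $k\ge2$, Lemma~\ref{lem:basic}(c) shows that it is enough to estimate each value within $\epsilon/n$. By Hoeffding's inequality, polynomially many random orderings of the voters achieve this for the whole list with probability at least $3/4$.
\end{proof}

\subsection{A quasi-polynomial scheme for all instances}
When $T$ is small, the error must be small relative to $T+\OPT$. We achieve this by paying for rounding with a small change of time, through Fact~\ref{fact:time}. One change of time pays simultaneously for the roundings in all disjoint parts of the forest. These changes therefore accumulate only along the height of a balanced decomposition.

\begin{proposition}\label{prop:quasi}
For $k\ge2$ and $0<\gamma\le1/4$, one can list in time $2^{\mathrm{poly}(\log W,1/\gamma)}$ feasible solutions, one of which has value at least $\OPT-O(\gamma)(T+\OPT)$.
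\end{proposition}
\begin{proof}
Let $(i,S^*)$ be an optimal feasible normal solution. We try every $i$ and work in $G_i$.

\emph{Blocks.} A \emph{block} is a set of voters with at most one designated \emph{exit}. We require that its top voters, those with no parent in the block, are siblings or are all roots, and that only the exit has children outside the block. We use two kinds of merges. One unites two blocks without exit whose top voters are siblings or roots. The other attaches a second block below the exit of a first one. The exit of the result, if any, is one of the two exits.

The forest can be assembled from single voters by a binary tree of merges of height $H=O(\log^2n)$. To do so, decompose it into heavy paths~\cite{ST}, each of which continues to a child with the most descendants. For each voter on a path, unite the subtrees of her other children in a balanced order and attach them to her. Then merge consecutive blocks along the path in a balanced order. This takes $O(\log n)$ levels, and each attached subtree has at most half as many voters as the subtree being built. Finally, unite the trees in a balanced order.

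\emph{Closeness.} Fix a block, a set $S$ of bribed voters in it, a sign, and an \emph{input} bit that says whether the parent of the top voters is active. Roots receive the input $1$. The \emph{output} is the pair formed by the active weight in the block and a bit that says whether the exit is active. This bit is $0$ if there is no exit. In the product order on $\{0,\dots,W\}\times\{0,1\}$, the output is nondecreasing in the input and in the set of present voters. Let $P_S(U,s)$ be the probability that it lies in the upward closed set $U$ at time $s$.

Put $\delta=\gamma/(4H+4)$ and $\zeta=\gamma/n^2$. Choose times $z_0<\dots<z_J$ with $z_0\le\zeta$, $z_J\ge2\ln(1/\zeta)$, and consecutive ratios in $[1+\delta,1+2\delta]$. We can take $J=O(\delta^{-1}\log(1/\zeta))$ and each $e^{-z_j}$ rational of polynomial length. The output laws at these times can then be computed exactly by convolution. Two sets $S,S'$ in a block are \emph{$(a,\lambda)$-close} if
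\[
P_S(U,z_{j+a})\le P_{S'}(U,z_j)+\lambda\quad\text{and}\quad P_{S'}(U,z_{j+a})\le P_S(U,z_j)+\lambda
\]
for all signs, inputs, sets $U$ and indices $j\le J-a$. Closeness persists if $a$ or $\lambda$ increases, and the parameters add when two such relations are chained.

Suppose that $S_1,S_1'$ are $(a,\lambda_1)$-close in the first block of a merge, and that $S_2,S_2'$ are $(a,\lambda_2)$-close in the second. We claim that the unions are $(a,\lambda_1+\lambda_2)$-close. Given the output $o$ of the first block, the merged output lies in $U$ exactly when the second output lies in a certain upward closed set. Let $g(o)$ be the probability of this for $S_2$ at time $z_{j+a}$, and $g'(o)$ that for $S_2'$ at time $z_j$. Then $g\le g'+\lambda_2$. Moreover $g'$ is nondecreasing with values in $[0,1]$, so it is an average of indicators of upward closed sets. Its expectation for $S_1$ at $z_{j+a}$ thus exceeds that for $S_1'$ at $z_j$ by at most $\lambda_1$. The claim follows by symmetry.

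\emph{Signatures.} The \emph{signature} of $S$ records $|S|$ and the probabilities
\[
\Pr(\text{weight}\ge y,\ \text{bit}=b),\qquad\Pr(\text{weight}<y,\ \text{bit}=b)
\]
for every sign, input, time $z_j$, bit $b$ and integer $0\le y\le W+1$. Each is replaced by $0$ if it is below $\zeta$, and otherwise rounded down to a power of $1+\delta/2$. These are $O(J)$ sequences, each monotone in $y$ with $O(\delta^{-1}\log(1/\zeta))$ possible values. Hence there are $2^{\mathrm{poly}(\log W,1/\gamma)}$ signatures.

Sets $S,S'$ with the same signature are $(1,2\zeta)$-close. Indeed, let $p=P_S(U,z_j)$ and $p'=P_{S'}(U,z_j)$. Both $U$ and its complement are disjoint unions of two recorded events. So $p\le(1+\delta/2)p'+2\zeta$ and $1-p'\le(1+\delta/2)(1-p)+2\zeta$. By Bernoulli's inequality and Fact~\ref{fact:time},
\[
p'+2\zeta\ \ge\ p-\tfrac\delta2\min(p,1-p)\ \ge\ p-\delta p(1-p)\ \ge\ p^{1+\delta}\ \ge\ P_S(U,z_{j+1}).
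\]

\emph{The algorithm.} For a single voter, keep both choices. At each merge, form all unions of kept sets and retain one per signature. At the end, list the feasible sets. By induction, some final set $S$ has size $|S^*|$ and is $(H,2n\zeta)$-close to $S^*$.

Put $\kappa=(1+2\delta)^{H+1}\le1+\gamma$. For $\zeta\le s\le\ln(1/\zeta)$, rounding $s$ up to the grid gives
\[
\Pr\big(X^\pm_{i,S}(\kappa s)\ge q\big)\le\Pr\big(X^\pm_{i,S^*}(s)\ge q\big)+2n\zeta .
\]
Changing the variable in~\eqref{eq:val}, we get $I^\pm(i,S)\le\kappa I^\pm(i,S^*)+O(n\zeta)$. The same holds with $S$ and $S^*$ exchanged. The value of $(i,S)$ is thus at least
\[
\OPT-\gamma\big(\OPT+2I^-(i,S^*)\big)-O(\gamma/n).
\]
Parts (b) and (c) of Lemma~\ref{lem:basic} finish the proof.
\end{proof}

\begin{theorem}\label{th:qptas}
For every $\epsilon\in(0,1)$, \textbf{SMaxP} on complete networks has a deterministic $(1-\epsilon)$-approximation algorithm running in time $2^{\mathrm{poly}(\log W,1/\epsilon)}$. This is quasi-polynomial when $\epsilon$ is fixed and the weights are given in unary.
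\end{theorem}
\begin{proof}
Again it suffices to get error $O(\epsilon)$ for small $\epsilon$. Put $K_0=c(\ln(8n)/\epsilon)^{10}$. If $k<K_0$, evaluate all $n^{O(K_0)}$ feasible normal solutions. Otherwise, evaluate the list of VISC and that of Proposition~\ref{prop:quasi} for $\gamma=\epsilon/K_0$, and return the best solution. Recall that $T=0$ or $T\ge1/n$. By Theorem~\ref{th:dich}, either VISC succeeds or $T\le K_0\OPT$. In the latter case the error in Proposition~\ref{prop:quasi} is $O(\epsilon)\OPT$.
\end{proof}

\section{Conclusion}
On complete networks with unary weights, the Shapley-Shubik power that $k$ bribes can buy is approximable within $1-\epsilon$. This takes polynomial time when $\Theta$ is bounded below, and quasi-polynomial time in general. Normal solutions create only arcs that point to $v$, so both schemes apply to any network in which every voter may delegate to $v$.

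The main remaining question is whether polynomial time suffices when $\Theta$ tends to $0$. The exponent in Theorem~\ref{th:ptas} is also very large, and reducing it would be needed for practical use. Finally, our proofs rely on averaging over $t$, and give no guarantee for the Banzhaf measure.

\appendix
\section*{Appendix}

\section{Deferred proofs from Section~\ref{sec:prop}}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Put $p=e^{-s}$, and let $\tilde A_j$ have the law of $A_j(s)$ given that $j$ is active. Then $\tilde A_j=w_j+\sum_cb_c\tilde A_c$, where $c$ ranges over the children of $j$, the $b_c$ are Bernoulli variables of mean $p$, and all variables on the right are independent. The variable $X(s)$ is the same sum over the roots, without the constant term.

We have $\Var(b_c\tilde A_c)=p\Var\tilde A_c+p(1-p)a_c(s)^2$ and $1-p\le s$. Unrolling gives
\[
\Var\tilde A_j\le s\sum_{x\text{ strictly below }j}p^{h_x-h_j}a_x(s)^2,\qquad\Var X(s)\le s\sum_xp^{h_x}a_x(s)^2 .
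\]
Part (a) follows because $\sum_xp^{h_x}a_x(s)=\E R(s)=\rho(s)$. For part (b), sum the identity $\E A_j(s)^2=p^{h_j}(a_j(s)^2+\Var\tilde A_j)$ over $j$, and note that $x$ is strictly below fewer than $h_x$ voters.

For part (c), the bound $e^u\le1+u+u^2$ for $|u|\le1$ gives $\ln(1-p+pe^y)\le py+p(1-p)y^2$ for $|y|\le1$. Also $1+\eta(1-p)\le p^{-\eta}$ and $1-\eta(1-p)\ge p^\eta$. Hence, for $0\le y\le\eta$,
\[
\ln(1-p+pe^y)\le p^{1-\eta}y,\qquad\ln(1-p+pe^{-y})\le-p^{1+\eta}y .
\]
Put $\lambda=\eta/\chi$, so that $\lambda a_j((1\pm\eta)s)\le\eta$. Induction from the leaves now yields
\[
\ln\E e^{\lambda\tilde A_j}\le\lambda a_j((1-\eta)s),\qquad\ln\E e^{-\lambda\tilde A_j}\le-\lambda a_j((1+\eta)s).
\]
One more step gives the same bounds for $X(s)$, with $\mu$ in place of $a_j$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:occ}]
Let $\tau_y$ be the minimum of $\sigma$ and the first time from $s_1$ on at which $X<y$. Define the largest expected overshoot
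\[
\omega=\sup_{y\le X(s_1)}\E(y-X(\tau_y))_+ ,
\]
which is finite. We have $U=\E[\tau_y-\tau_{y'}]$, and optional stopping gives
\begin{equation}\label{eq:stop}
rU\le\E\big[X(\tau_{y'})-X(\tau_y)\big]=\E\int_{\tau_{y'}}^{\tau_y}R(s)\,ds\le R(s_1)U .
\end{equation}
If $\tau_{y'}<\tau_y$, then $X(\tau_{y'})<y'$ and $y\le X(s_1)$. Thus $rU\le\Delta+\omega$ for every interval.

We next bound $\omega$. We may assume that $M>0$. Put $\alpha_j=A_j(s_1)$ and $\lambda=2M/r$. If the departure of $j$ takes $X$ below $y$, the overshoot is at most $\alpha_j$. This can happen only while $y\le X<y+\alpha_j$, and $j$ leaves at rate $1$. It therefore happens by time $\sigma$ with probability at most $(\alpha_j+\omega)/r$. Separating the voters with $\alpha_j\le\lambda$, we obtain
\[
\omega\le\lambda+\sum_{j:\,\alpha_j>\lambda}\alpha_j\,\frac{\alpha_j+\omega}r\le\lambda+\frac Mr+\frac{\omega M}{\lambda r}=\frac{3M}r+\frac\omega2 .
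\]
So $\omega\le6M/r$, which proves the upper bound.

For the lower bound, we may assume that $X(s_1)\ge y'$ and that $N:=\Delta\Pr(X(\sigma)<y)-\omega$ is positive. We have
\[
X(\tau_{y'})-X(\tau_y)\ge\Delta\,\one[X(\sigma)<y]-(y'-X(\tau_{y'}))_+ ,
\]
so \eqref{eq:stop} gives $R(s_1)U\ge N$. As $N\le\Delta$, it follows that
\[
rU\ge\frac{rN}{\max(r,R(s_1))}\ge N-\frac{\Delta(R(s_1)-r)_+}r .\qedhere
\]
\end{proof}

\section{Deferred proofs from Section~\ref{sec:normal}}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
We reduce from the problem of deciding whether a simple graph has an independent set of size $k\ge1$. Number its edges $1,\dots,m$, where $m\ge1$, and order the two endpoints of each edge. Put $M=3m+1$ and $b=2M+1$. For a vertex $u$ and an edge $e$, define
\[
x_{u,e}=M+3e+\one[u\text{ is the first endpoint of }e],\qquad
y_{u,e}=M-3e+\one[u\text{ is the second endpoint of }e].
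\]
For fixed $u$, these are $2m$ distinct integers in $[1,b]$.

\emph{The election.} For each vertex $u$, create a chain of $2m$ voters followed, at the end far from the guru, by a tip of weight $b+1$. The \emph{load} of one of the $2m$ voters is the weight of her subtree without the tip. Choose the weights as consecutive differences, so that the loads are the numbers $x_{u,e}$ and $y_{u,e}$. Put $g=2mk$ and add $4g^3$ isolated gurus of weight $b+1$. Call the voters created so far \emph{ordinary}. Let $N\ge4g^3+3$ be their number and $W'$ their weight.

Add two isolated gurus: $z$ of weight $W'-b$, and $v$ of weight $2W'$. The quota is $3W'-b\in(W/2,W]$ and the budget is $k$. All weights are polynomially bounded. A coalition wins exactly when it contains $v$ and, in addition, either it contains $z$ or the inactive ordinary weight is at most $b$. In particular, $\Theta\ge\int_0^1t^2dt=1/3$.

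\emph{The value of a solution.} By Lemma~\ref{lem:normal}, we consider only solutions $(0,S)$ with $|S|\le k$. Call a set of ordinary voters \emph{harmless} if, when exactly these voters are absent, the inactive weight is at most $b$. Let $c_r$ be the number of harmless sets of size $r$. Conditioning on the presence of $z$ gives
\[
F(S)=\frac12+\sum_rc_r\kappa_r,\qquad\kappa_r=\int_0^1t^{N-r}(1-t)^{r+1}dt=\frac{(r+1)!\,(N-r)!}{(N+2)!}.
\]
Tips and isolated ordinary gurus are never harmless. A chain that does not meet $S$ has no harmless voter, and a chain has $2m$ harmless voters exactly when its tip is in $S$. So $c_1\le g$, with equality exactly when $S$ consists of $k$ tips.

Subsets of harmless sets are harmless, so $c_r\le\binom gr$. Consecutive terms $\binom gr\kappa_r$ have ratio at most $2g/N\le1/2$. Since $\kappa_{r+1}/\kappa_r=(r+2)/(N-r)$, we get
\[
\sum_{r\ge2}c_r\kappa_r\le2\tbinom g2\kappa_2\le\kappa_1/2,\qquad\sum_{r\ge3}c_r\kappa_r\le2\tbinom g3\kappa_3\le\kappa_2/2 .
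\]

Suppose that $S$ consists of $k$ tips, and consider the pairs of harmless voters. Two in the same chain always form a harmless pair. For two in the chains of distinct vertices $u,u'$, the loads add. Two $y$-loads always sum to at most $b$, and two $x$-loads never do. Finally, $x_{u,e}+y_{u',f}\le b$ holds exactly when $e<f$, or when $e=f$ and $(u,u')$ is not the ordered pair of endpoints of $e$. Therefore $c_2$ equals
\[
c^*:=k\tbinom{2m}2+\tbinom k2(2m^2+m)
\]
minus the number of edges between the $k$ chosen vertices.

Put $\tau=1/2+\kappa_0+g\kappa_1+c^*\kappa_2$. If there is an independent set of size $k$, then $\OPT\ge\tau$. Otherwise $\OPT\le\tau-\kappa_2/2$, since $\kappa_1\ge\kappa_2$. This proves NP-hardness. We have $\kappa_2=\Omega(N^{-4})$ and $\tau=O(1)$, and values can be computed exactly. So a fully polynomial scheme would also distinguish the two cases.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:visc}}
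Here $\mu$ and $\rho$ refer to $Y$, and $a_j$ refers to $G_0$. These $a_j$ bound the corresponding quantities for the forests underlying $Y_S$, $Z_S$ and $Y_S+Z_S$. The constant term $w_v$ does not affect the conclusions of Lemma~\ref{lem:mom}(a) and~(c).

Since $\rho_0\ge\mu(s_0)\ge q/2\ge W/4$, the bounds~\eqref{eq:s0} give
\begin{equation}\label{eq:scale}
W/Q\le4/s_0\le e^\Lambda .
\end{equation}
Moreover $\rho(s_0/2)\le W\max_{h\ge0}he^{-hs_0/2}\le W/s_0\le e^\Lambda\rho_0$. By Lemma~\ref{lem:convex},
\begin{equation}\label{eq:rho}
0\le-\rho'(s)/\rho(s)\le4\Lambda/s_0\qquad\text{for }s\ge3s_0/4 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:narrow}]
Put
\[
\xi=m^*/Q,\quad\eta=\xi^{1/4},\quad L=\Lambda+\ln(2/\xi),\quad s_1=(1-\eta)s_0,\quad s_2=(1+\eta)s_0 .
\]
As $\xi\le\beta$, we have $\eta\le\epsilon^2$ and $\eta L=O(\Lambda\xi^{1/8})=O(\epsilon)$. By~\eqref{eq:scale}, $2W\le e^Lm^*$. So Lemma~\ref{lem:convex} applies with this $L$ to the function $m^*+m_{S'}$, for any set $S'$. Using also \eqref{eq:rho} and~\eqref{eq:anti}, and taking $\epsilon_0$ small, we obtain
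\begin{equation}\label{eq:stable}
\begin{gathered}
\rho(s)=(1\pm O(\epsilon))\rho_0,\qquad|m_{S'}(s)-m_{S'}(s_0)|=O(\epsilon)m^*,\\
m_{S'}(s)\le2m^*,\qquad e^s\le5,\qquad a_j(s)\le10m^*
\end{gathered}
\end{equation}
whenever $|s-s_0|\le2\eta s_0$ and $|S'|\le k+1$. Now fix $S$. Let $R$ and $M$ be the quantities of Lemma~\ref{lem:occ} for the process $Y_S$.

\emph{Step 1: the quota is crossed during $[s_1,s_2]$.} By Lemma~\ref{lem:mom}(a), $\Var Y(s_0)\le10m^*Q=10\eta^4Q^2$. Since $\Pr(Y(s_0)\ge q)=1/2$, Chebyshev's inequality gives $|\mu(s_0)-q|=O(\eta^2Q)$. By \eqref{eq:sandwich} and~\eqref{eq:stable},
\begin{align*}
\E Y_S\big((1+\eta/4)s_1\big)&\ge\mu\big((1-\eta/2)s_0\big)-2m^*\ge q+\eta Q/4,\\
\E(Y_S+Z_S)\big((1-\eta/4)s_2\big)&\le\mu\big((1+\eta/2)s_0\big)+2m^*\le q-\eta Q/4 .
\end{align*}
Apply Lemma~\ref{lem:mom}(c) with parameter $\eta/4$ and $\chi=10m^*$. Each of the events
\[
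\mathcal B_1=\{Y_S(s_1)<q\},\qquad\mathcal B_2=\{Y_S(s_2)+Z_S(s_2)\ge q\}
\]
has probability at most $\exp(-1/(160\eta^2))$.

\emph{Step 2: the drift stays large.} Put $h^*=1/(\eta s_0)$, so that $m^*h^*=\eta^3\rho_0$. Let $\tilde R\le R$ be the active weight of the forest of $Y_S$ for the weights $w_x\min(h_x,h^*)$. For $|s-s_0|\le2\eta s_0$, its conditional subtree means are at most $10m^*h^*$, and
\[
\E\tilde R(s)\ge\rho(s)-Wh^*e^{-sh^*}-2m^*h^*\ge(1-O(\epsilon))\rho_0 .
\]
The first subtracted term accounts for the voters deeper than $h^*$. It is at most $\rho_0e^{L-1/(2\eta)}=O(\epsilon)\rho_0$. The second accounts for the deleted subtrees, by~\eqref{eq:sandwich}. Apply Lemma~\ref{lem:mom}(c) with parameter $\eta/4$ and deviation $\eta\rho_0$. For some $r=(1-O(\epsilon))\rho_0$, the event $\mathcal B_3=\{R(s_2)<r\}$ has probability at most $\exp(-1/(40\eta))$.

Let $\pi=\Pr(\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3)$. Since $\eta L=O(\epsilon)$ and $\eta\le\epsilon^2$, we have $\pi\le\epsilon e^{-L}$ when $\epsilon_0$ is small. As $m^*/\rho_0=\xi s_0\ge e^{-L}$, this gives
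\begin{equation}\label{eq:pi}
W\pi\le\epsilon m^*,\qquad\pi\le\epsilon m^*/\rho_0 .
\end{equation}

\emph{Step 3: the overshoot is small.} Put $\ell=\lceil\Lambda/\epsilon\rceil\le k$, and call $j$ \emph{heavy} if $a_j(s_1)>10m^*/\ell$. Voters of equal depth have disjoint subtrees. By \eqref{eq:anti} and~\eqref{eq:stable}, each depth therefore has fewer than $\ell$ heavy voters. Their contribution to the bound of Lemma~\ref{lem:mom}(b) is at most
\[
100\,\ell\,(m^*)^2\sum_{h\ge1}(1+s_1h)e^{-s_1h}\le\frac{200\,\ell\,(m^*)^2}{s_1}=O(\ell\xi)\,m^*\rho_0 .
\]
For the other voters, bound one factor $a_j$ by $10m^*/\ell$ and expand the other. Summing over the voters $x$ of $Y$ and using~\eqref{eq:rho}, their contribution is at most
\[
\frac{10m^*}\ell\sum_xw_xh_x(1+s_1h_x)e^{-s_1h_x}=\frac{10m^*}\ell\big(\rho(s_1)-s_1\rho'(s_1)\big)=O(\Lambda/\ell)\,m^*\rho_0 .
\]
Hence $\E M=O(\epsilon)m^*\rho_0$.

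\emph{Step 4: the time during which $v$ is a swing.} Let $\Psi$ be the expected time in $[s_1,s_2]$ during which $q-Z_S\le Y_S<q$. Outside $[s_1,s_2]$, this event implies $\mathcal B_1$ or $\mathcal B_2$. Thus
\[
F(S)=(1\pm O(\epsilon))e^{-s_0}\Psi+O(\pi).
\]
Condition on the process $Z_S$, which is independent of $Y_S$, and on the voters present at time $s_1$. Apply Lemma~\ref{lem:occ} with $y'=q$, taking $\Delta=Z_S(s_1)$ for an upper bound and $\Delta=Z_S(s_2)$ for a lower bound. Outside $\mathcal B_3$ we have $\sigma=s_2$. Taking expectations, we get
\begin{align*}
r\Psi&\le m_S(s_1)+6\,\E M/r+r\pi,\\
r\Psi&\ge m_S(s_2)-W\pi-6\,\E M/r-m_S(s_2)\,\E(R(s_1)-r)_+/r .
\end{align*}
Since $R(s_1)\ge R(s_2)$, we have $\E(R(s_1)-r)_+\le\rho(s_1)-r+r\pi=O(\epsilon)\rho_0$. Together with \eqref{eq:stable}, \eqref{eq:pi} and Step~3, this gives $\rho_0\Psi=m_S(s_0)\pm O(\epsilon)m^*$. The lemma follows.
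\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wide}]
We spend half of the budget on viscous weight, and the other half on making the remaining weight concentrated.

Put $\ell=\lfloor k/2\rfloor$. By~\eqref{eq:drop}, some $S'$ of size at most $\ell$ has $m_{S'}(s_0)\ge m^*/4$. By \eqref{eq:anti} and~\eqref{eq:s0}, every $a_j(s_0)$ is at most $4m^*$, and fewer than $\ell$ trees of $G_0$ contain a voter with $a_j(s_0)>4m^*/\ell$. Let $S$ consist of $S'$ and the roots of these trees. Then $|S|\le k-1$ and $m^*/4\le m_S(s_0)\le m^*$. By Lemma~\ref{lem:mom}(a),
\[
\Var Y_S(s_0)\le\frac{4m^*Q}\ell\le\frac{4(m^*)^2}{\beta\ell}=O(1/c)\,(m^*)^2 .
\]

Put $L=\Lambda+\ln(4/\beta)$ and $\eta=c'\beta/L$, for a small absolute constant $c'>0$. Let $s_1=(1-\eta)s_0$, $s_2=(1+\eta)s_0$ and $y_0=\E Y_S(s_0)$. By~\eqref{eq:rho},
\[
\E[Y_S(s_1)-Y_S(s_2)]\le2\eta s_0\rho(s_1)=O(\eta Q)=O(c')\,m^* .
\]
For $c$ large and $c'$ small, the inequalities of Chebyshev and Markov show that the event
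\[
\mathcal G=\{|Y_S(s)-y_0|<m^*/64\text{ for all }s\in[s_1,s_2]\}
\]
has probability at least $3/4$.

By~\eqref{eq:scale}, $m_S(s_0/2)\le W\le e^Lm_S(s_0)$. Lemma~\ref{lem:convex} gives $m_S(s_2)\ge m^*/8$ and $s_2|m_S'(s_2)|=O(L)m^*$. So $\Var Z_S(s_2)=O(L)(m^*)^2$ by Lemma~\ref{lem:mom}(a), and the Paley-Zygmund inequality yields
\begin{equation}\label{eq:pz}
\Pr\big(Z_S(s_2)\ge m^*/16\big)=\Omega(1/L).
\end{equation}

\emph{Case 1: $y_0\le q-m^*/64$.} Let $s\in[s_1,s_0]$. On $\mathcal G$ we have $Y_S(s)<q$. By~\eqref{eq:sandwich}, $Y_S(s)+Z_S(s)\ge Y(s_0)$, which is at least $q$ with probability $1/2$. So $v$ is a swing at time $s$ with probability at least $1/4$.

\emph{Case 2: $y_0>q-m^*/64$.} Let $s\in[s_0,s_2]$. On $\mathcal G$ we have $Y_S(s)>q-m^*/32$. Also $Y_S(s)\le Y(s_0)$, which is below $q$ with probability $1/2$. So $q-m^*/32<Y_S(s)<q$ with probability at least $1/4$. By~\eqref{eq:pz} and the independence of $Y_S$ and $Z_S$, voter $v$ is a swing at time $s$ with probability $\Omega(1/L)$.

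In both cases $F(S)=\Omega(\eta s_0/L)=\Omega(\beta T/L^2)$, with a constant that does not depend on $c$. As $L=O(\Lambda/\epsilon)$, this is $\Omega((\epsilon/\Lambda)^{10}T)$, which is at least $T/K$ when $c$ is large enough.
\end{proof}

\end{document}
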